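\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\PT}{\mathcal{P}_{\mathrm{T}}}
\newcommand{\PN}{\mathcal{P}_{\mathrm{T}^\perp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{The Critical Parameter of Strongly Convex Programming\\ for Exact Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singular value thresholding completes a low-rank matrix $M$ by minimizing $\|X\|_*+\frac1{2\tau}\|X\|_F^2$ subject to the observed entries. Zhang, Cai, Cheng and Zhu proved that this program is exact once $\tau\ge\frac4p\|\PO M\|_F$, where $p$ is the sampling ratio. We locate the smallest $\tau$ for which it is exact. Let $\sigma$ be the largest Euclidean norm of a row or column of $M$. For every incoherent matrix, and at the optimal order of sampling, the critical value lies between one and two times $\sigma\sqrt{(1-p)/p}$, up to an error that vanishes with the oversampling. Neither constant can be improved. When $p\to0$ and $M$ is not dominated by a few rows and columns, we find the critical value up to a factor $1+o(1)$ and compute it from the data. For an $n\times n$ matrix whose rows and columns have equal norms, it is about $2\sqrt n$ times smaller than the earlier bound.
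\end{abstract}

\section{Introduction}

Many tasks in machine learning, control and imaging require filling in a low-rank matrix from a small part of its entries. Nuclear norm minimization does this without error under suitable conditions \cite{CR,CT}. Large instances are often solved through a strongly convex modification, which has a parameter that the user must set. This paper determines which values of the parameter preserve exact recovery.

\subsection{Convex programming}

Let $M\in\mathbb{R}^{n_1\times n_2}$ have rank $r\ge1$. Let $\PO$ keep the entries in the observed set $\Omega$ and set the others to zero. The standard model for matrix completion (MC) is
\begin{equation}\label{nuc}
\text{minimize }\ \|X\|_*\qquad\text{subject to }\ \PO X=\PO M.
\end{equation}
For $n\times n$ matrices with incoherence parameter $\mu$, of order $\mu rn\log n$ random entries are necessary in the sparse regime \cite{CT}. Following \cite{Gross,Chen,DC}, Hariri \cite{Hariri} and Yan et al.\ \cite{Yan} recently proved that this order suffices for \eqref{nuc}.

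\subsection{Strongly convex programming}

The singular value thresholding algorithm \cite{CCS} solves instead
\begin{equation}\label{sc}
\text{minimize }\ \|X\|_*+\frac1{2\tau}\|X\|_F^2\qquad\text{subject to }\ \PO X=\PO M.
\end{equation}
Decreasing $\tau$ makes the dual problem smoother, but may move the solution away from $M$. The quantity of interest is therefore
\[
\tau_*:=\inf\{\tau>0:\ M\text{ solves \eqref{sc}}\},\qquad \inf\emptyset=\infty .
\]

Zhang, Cai, Cheng and Zhu \cite{ZCCZ} proved that $\tau_*\le\frac4p\|\PO M\|_F$, assuming strong incoherence and of order $\mu^2rn\log^6n$ samples. Lai and Yin \cite{LY} showed that $\tau\ge10\|M\|$ is enough for measurement operators with a suitable restricted isometry property. Entry sampling lacks that property, since $\PO$ annihilates some matrices of rank one. The theorems of \cite{Hariri,Yan} concern \eqref{nuc} and give no value of $\tau$. We know of no earlier result that identifies the order of $\tau_*$.

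\subsection{Contributions and organization}

Put $N=n_1+n_2$, and let $\sigma$ be the largest Euclidean norm of a row or column of $M$. Suppose that
\[
\eta:=\Big(\frac{\mu r\log N}{p\min(n_1,n_2)}\Big)^{1/2}
\]
is below a numerical constant. This is the optimal order of sampling. Our results involve an explicit quantity $\rho(M)\in[\sigma,2\sigma]$, defined in \eqref{rho}.

First, for every incoherent $M$, whatever its condition number, with high probability
\[
(1-p-C\eta)_+^{1/2}\,\sigma\ \le\ \sqrt p\,\tau_*\ \le\ \sqrt{1-p}\,\rho(M)+C\sqrt\eta\,\sigma
\]
(Theorem \ref{main}). As $\sigma\le\sqrt{\mu r/\min(n_1,n_2)}\,\|M\|$, the bound of \cite{ZCCZ} is too large by at least a constant times $\sqrt{\min(n_1,n_2)/(\mu r)}$. Moreover $\tau_*\le3\eta\|M\|/\sqrt{\log N}$, so $\tau_*$ is also of smaller order than the scale $\|M\|$ of \cite{LY}.

Second, the number $4\|\PO M\|_F$ in the rule of \cite{ZCCZ} may be replaced by $(1+C\sqrt\eta)\rho(\PO M)$, or simply by three times the largest row or column norm of $\PO M$ (Corollary \ref{data}).

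Third, the constant in this rule is exact. If $p,\eta\to0$, and $\rho(M)$ is insensitive to the removal of a small fraction of rows and columns, then
\[
\tau_*=(1+o(1))\,\frac{\rho(M)}{\sqrt p}=(1+o(1))\,\frac{\rho(\PO M)}{p}
\]
in probability (Theorem \ref{sharp} and Corollary \ref{limit}). For the $n\times n$ matrix of ones this reads $\tau_*\sim2\sqrt{n/p}$, while the bound of \cite{ZCCZ} is about $4n/\sqrt p$.

Section 2 fixes the notation and lists the known results. Section 3 contains the theorems and their proofs. Section 4 says what remains open.

\section{Preliminaries}

\subsection{Notations}

We write $\|X\|$, $\|X\|_F$, $\|X\|_*$ and $\|X\|_\infty$ for the spectral, Frobenius, nuclear and largest-entry norms. The letter $C$ denotes numerical constants that may change from place to place. Let $M=U\Sigma V^*$ be a compact singular value decomposition, $P_U=UU^*$ and $P_V=VV^*$. The projections onto the tangent space $\mathrm T$ and its complement are
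\[
\PT X=P_UX(I-P_V)+XP_V,\qquad \PN X=(I-P_U)X(I-P_V).
\]
In particular $\|\PN X\|\le\|X\|$. The matrix unit at a position $\omega$ is $E_\omega$. By $\Omega\sim Ber(p)$ we mean that the indicators $\delta_\omega$ of $\omega\in\Omega$ are independent with mean $p$. We then put $\Delta=p^{-1}\PO-\mathcal I$.

A \emph{line} is a row or a column, so there are $N$ lines. The largest Euclidean norm of a line of $X$ is $\|X\|_{\infty,2}$, and $\sigma=\|M\|_{\infty,2}$. The symmetric matrix $\widehat X=\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$ is indexed by lines and has spectral norm $\|X\|$. A position is identified with the unordered pair $ij$ formed by its row and its column. We set $\delta_{ij}=0$ when $i,j$ are both rows or both columns. Define
\begin{equation}\label{rho}
\rho(X):=\inf_{x\in(0,\infty)^N}\ \max_i\Big\{\frac1{x_i}+\sum_j\widehat X_{ij}^2\,x_j\Big\}.
\end{equation}
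This is a convex program in $N$ variables. It is Lehner's formula \cite{Lehner} for the norm of the free model of a random matrix with variances $X_{ij}^2$ (see also \cite{BBvH}), but we use only the definition.

Rescaling $x$ gives $\rho(cX)=|c|\rho(X)$. If $X\neq0$ has largest row norm $\alpha$ and largest column norm $\beta$, then
\begin{equation}\label{rhobd}
\|X\|_{\infty,2}\le\rho(X)\le\alpha+\beta\le2\|X\|_{\infty,2}.
\end{equation}
For the upper bound, take $x_i=1/\beta$ on rows and $x_i=1/\alpha$ on columns. For the lower bound, if the maximum in \eqref{rho} equals $z$, then every $x_j\ge1/z$, and so $z\ge\|X\|_{\infty,2}^2/z$.

Finally, let $S=(\widehat M_{ij}^2)$ and $S^\Omega=(p^{-1}\delta_{ij}\widehat M_{ij}^2)$.

\subsection{Existing results}

The following two assumptions are in force for all our results.

\begin{assumption}[Incoherence]\label{A1}
The matrix $M$ is fixed, and $(P_U)_{ii}\le\mu r/n_1$, $(P_V)_{jj}\le\mu r/n_2$ for all $i,j$. We put $\nu:=\mu r/\min(n_1,n_2)$.
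\end{assumption}

\begin{assumption}[Sampling]\label{A2}
$\Omega\sim Ber(p)$ with $0<p<1$, and $\eta=\sqrt{\nu\log N/p}\le c_0$, where $c_0>0$ is a sufficiently small numerical constant.
\end{assumption}

Since $\nu\ge2r/N$, a small $c_0$ forces $N$ to be large. We also have $p\ge1/N$ and $N^{-1/2}\le\sqrt{\nu/p}\le\eta$. Let
\[
\tn X:=\max\{\|X\|_{\infty,2},\ \nu^{-1/2}\|X\|_\infty\}.
\]
If $X=XP_V$, then $\|X\|_\infty\le\sqrt\nu\|X\|_{\infty,2}$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{triple}
\tn M=\sigma,\qquad \tn{UV^*}\le\sqrt\nu .
\end{equation}

For comparison, here is the result that we improve.

\begin{theorem}[{\cite[Corollary 1]{ZCCZ}}]
Let $M$ satisfy the strong incoherence condition of \cite{CT} with parameter $\mu$, and let $n=\max(n_1,n_2)$. Let $\Omega$ be uniform among the sets of size $m\ge C\mu^2nr\log^6n$, and put $p=m/(n_1n_2)$. If $\tau\ge\frac4p\|\PO M\|_F$, then $M$ solves \eqref{sc} with probability at least $1-n^{-3}$.
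\end{theorem}

We use two standard inequalities. The first is the Rosenthal--Pinelis inequality \cite[Theorem 4.1]{Pinelis}: independent centered random vectors $Z_k$ in a Euclidean space satisfy, for $q\ge2$,
\begin{equation}\label{ros}
\E\Big\|\sum_kZ_k\Big\|^q\le C^q\Big[\Big(q\sum_k\E\|Z_k\|^2\Big)^{q/2}+q^q\sum_k\E\|Z_k\|^q\Big].
\end{equation}
The second is Bernstein's inequality \cite[Theorem 1.4]{Tropp}: independent centered symmetric $d\times d$ matrices with $\|Z_k\|\le b$ and $\|\sum_k\E Z_k^2\|\le v$ satisfy
\[
\mathbb P\Big(\Big\|\sum_kZ_k\Big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2}{2v+2bu/3}\Big).
\]

\begin{lemma}\label{bern}
(a) With probability at least $1-N^{-6}$, $\|\PT\Delta\PT\|\le1/2$ as an operator for the Frobenius norm.

(b) For a fixed $x\in\mathbb R^N$, with probability at least $1-N^{-7}$, $\|(S^\Omega-S)x\|_\infty\le5\eta\sigma^2\|x\|_\infty$.
\end{lemma}

\begin{proof}
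Part (a) goes back to \cite{CR}. Since $\|\PT E_\omega\|_F^2\le2\nu$, Bernstein's inequality applies with $b=v=2\nu/p$ and $d\le N^2$. For (b), scale so that $\sigma=\|x\|_\infty=1$. By \eqref{triple}, it applies to each coordinate with $b=v=\nu/p$ and $d=1$.
\end{proof}

\section{Main results}

\subsection{Bounds for every incoherent matrix}

We start from the optimality condition behind \cite[Theorem 3]{ZCCZ}. Both directions will be needed.

\begin{lemma}\label{kkt}
The matrix $M$ is the solution of \eqref{sc}, necessarily unique, if and only if there is a matrix $Y$ with
\[
Y=\PO Y,\qquad\PT Y=M+\tau UV^*,\qquad\|\PN Y\|\le\tau.
\]
Every such $Y$ satisfies $\|Y-M\|\le\tau$.
\end{lemma}

\begin{proof}
The objective is finite and strongly convex, and the constraint is affine. So $M$ is the minimizer exactly when some subgradient at $M$ is supported on $\Omega$. The subgradients of $\tau$ times the objective are $M+\tau(UV^*+W)$ with $W\in\mathrm T^\perp$ and $\|W\|\le1$. For these $W$ we have $\|UV^*+W\|=1$.
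\end{proof}

The main term of $\PN Y$ in our construction will be $\PN\Delta M$. We need its norm with the right constant. Estimates whose leading term is $2\|X\|_{\infty,2}$ are due to Bandeira and van Handel \cite{BvH}. To obtain $\rho(X)$, we carry the splitting into creation and annihilation operators that underlies \cite{Lehner} over to Bernoulli variables.

\begin{lemma}\label{norm}
For every fixed $X$, every $p\in(0,1)$ and every integer $\ell\ge1$,
\begin{equation}\label{mom}
(\E\|\Delta X\|^{2\ell})^{1/2\ell}\le N^{1/2\ell}\Big(\sqrt{\tfrac{1-p}p}\,\rho(X)+\frac{5\sqrt\ell}{p}\|X\|_\infty\Big).
\end{equation}
Under Assumption \ref{A2}, with probability at least $1-N^{-6}$,
\begin{equation}\label{tail}
\sqrt p\,\|\Delta X\|\le\sqrt{1-p}\,\rho(X)+C\sqrt\eta\,\tn X .
\end{equation}
\end{lemma}

\begin{proof}
Assume $X\ne0$. Put $\xi_\omega=(\delta_\omega-p)/\sqrt{p(1-p)}$. Then $\xi_\omega^2=1+\gamma\xi_\omega$ with $\gamma=(1-2p)/\sqrt{p(1-p)}$. The entries of $\widehat{\Delta X}$ are $b_{ij}\xi_{ij}$, where $b_{ij}=\sqrt{(1-p)/p}\,\widehat X_{ij}$. Both $|b_{ij}|$ and $|\gamma b_{ij}|$ are at most $a:=\|X\|_\infty/p$.

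The functions $[i,F]:=e_i\prod_{\omega\in F}\xi_\omega$, with $i$ a line and $F$ a set of positions, form an orthonormal basis of the $L^2$ space of $\mathbb R^N$-valued functions of $\Omega$. On this space, multiplication by $\widehat{\Delta X}$ is $\mathcal H=\mathcal C+\mathcal C^*+\mathcal D$, where
\[
\mathcal C[i,F]=\sum_{j:\,ij\notin F}b_{ij}[j,F\cup\{ij\}],\qquad
\mathcal D[i,F]=\gamma\sum_{j:\,ij\in F}b_{ij}[j,F].
\]
Let $\Pi$ project onto the span of the $[i,F]$ with $|F|\le\ell$. One application of $\mathcal H$ raises $|F|$ by at most one. Therefore
\begin{equation}\label{compress}
\E\|\Delta X\|^{2\ell}\le\E\tr(\widehat{\Delta X})^{2\ell}=\sum_i\|\mathcal H^\ell[i,\emptyset]\|^2\le N\|\Pi\mathcal H\Pi\|^{2\ell}.
\end{equation}

For fixed $F$, the operator $\mathcal D$ acts by a matrix with at most $2|F|$ nonzero entries. Thus $\|\mathcal D\Pi\|\le\kappa:=\sqrt{2\ell}\,a$. Take $x\in(0,1/\kappa]^N$ and let $\mathcal X[i,F]=x_i[i,F]$. For a unit vector $\psi$ in the range of $\Pi$,
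\[
2|\langle\psi,\mathcal C\psi\rangle|\le\langle\psi,\mathcal X^{-1}\psi\rangle+\langle\psi,\mathcal C^*\mathcal X\mathcal C\psi\rangle .
\]
Direct computation gives
\[
\mathcal C^*\mathcal X\mathcal C[i,F]=\sum_{j:\,ij\notin F}b_{ij}^2x_j\,[i,F]
+\sum_{\substack{(j,k):\,jk\in F\\ ij\notin F}}b_{ij}x_jb_{jk}\,\big[k,(F\cup\{ij\})\setminus\{jk\}\big].
\]
The second sum defines a symmetric operator that preserves $|F|$. For $|F|\le\ell$ it has at most $2\ell$ terms, with coefficients of modulus at most $a^2/\kappa$. So its norm on the range of $\Pi$ is at most $\kappa$. We conclude that
\[
\|\Pi\mathcal H\Pi\|\le\max_i\Big\{\frac1{x_i}+\sum_jb_{ij}^2x_j\Big\}+2\kappa .
\]
For any positive $x$, replacing $x_i$ by $(1/x_i+\kappa)^{-1}\le1/\kappa$ raises the maximum by at most $\kappa$. Hence $\|\Pi\mathcal H\Pi\|\le\sqrt{(1-p)/p}\,\rho(X)+3\kappa$, and \eqref{compress} gives \eqref{mom}.

For \eqref{tail}, take $\ell=\lceil\eta^{-1}\log N\rceil$ and apply Markov's inequality at $N^{3/\ell}$ times the bound \eqref{mom}. Then use $N^{7/(2\ell)}\le1+C\eta$, the estimate $\sqrt\ell\,\|X\|_\infty/\sqrt p\le\sqrt{2\eta}\,\tn X$, and \eqref{rhobd}.
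\end{proof}

The next two lemmas adapt the certificate of Yan et al.\ \cite{Yan}, which is an averaged form of the golfing scheme \cite{Gross}. The idea of representing the term of degree $k$ with $k$ batches is theirs, and so is the kind of norm used below. They in turn build on the moment orders of \cite{CT} and the line norms of \cite{Chen}. We need a version for an arbitrary element of $\mathrm T$, in which the linear term is separated and the remainder carries no logarithm, so we give the whole proof.

For $q\ge2$ define a norm, which dominates $\tn X$, by
\[
\|X\|_{(q)}^q=\sum_{\text{lines }L\text{ of }X}\|L\|_2^q+\nu^{-q/2}\sum_\omega|X_\omega|^q .
\]

\begin{lemma}\label{contract}
Let $\Omega'\sim Ber(p')$ and $\Delta'=\mathcal P_{\Omega'}/p'-\mathcal I$. If $q\ge2$ and $\lambda:=q\nu/p'\le1$, then for every fixed $X$,
\[
\E\|\PT\Delta'X\|_{(q)}^q\le(C\sqrt\lambda)^q\|X\|_{(q)}^q .
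\]
\end{lemma}

\begin{proof}
Write $\PT\Delta'X=\sum_\omega\chi_\omega X_\omega\PT E_\omega$. The $\chi_\omega$ are independent and centered, with $\E\chi_\omega^2\le1/p'$ and $\E|\chi_\omega|^q\le(p')^{1-q}$. If a symmetric nonnegative matrix $(c_{ik})$ has row sums at most $2\nu$, Jensen's inequality gives
\begin{equation}\label{jensen}
\sum_i\Big(\sum_kc_{ik}y_k^2\Big)^{q/2}\le(2\nu)^{q/2}\sum_k|y_k|^q.
\end{equation}

\emph{Entries.} The numbers $\pi_{\omega\omega'}=\langle E_\omega,\PT E_{\omega'}\rangle$ are symmetric, with $|\pi_{\omega\omega'}|\le2\nu$ and $\sum_{\omega'}\pi_{\omega\omega'}^2\le2\nu$. By \eqref{ros} and \eqref{jensen},
\[
\E\sum_\omega|(\PT\Delta'X)_\omega|^q\le C^q\big[(2\lambda)^{q/2}+q(2\lambda)^{q-1}\big]\sum_\omega|X_\omega|^q .
\]

\emph{Rows.} If $\omega$ lies in row $k$, then row $i$ of $\PT E_\omega$ has squared norm at most $c_{ik}:=(P_U)_{ik}^2+\nu1_{i=k}$. The row sums of $(c_{ik})$ are at most $2\nu$, so also $\sum_ic_{ik}^{q/2}\le(2\nu)^{q/2}$. By \eqref{ros} and \eqref{jensen},
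\[
\E\sum_i\|e_i^*\PT\Delta'X\|_2^q\le C^q\Big[(2\lambda)^{q/2}\sum_k\|e_k^*X\|_2^q+2^{q/2}\lambda^q\nu^{-q/2}\sum_\omega|X_\omega|^q\Big].
\]
Columns are treated in the same way. Add the three estimates and use $\lambda\le1$ and $q-1\ge q/2$.
\end{proof}

\begin{lemma}\label{cert}
Fix $Z\in\mathrm T$. With probability at least $1-N^{-5}$ there is a matrix $Y=\PO Y$ with
\[
\PT Y=Z,\qquad\|\PN(Y-\Delta Z)\|\le C\eta\,\tn Z/\sqrt p .
\]
\end{lemma}

\begin{proof}
For an integer $s\ge1$, realize $\Omega$ as the union of independent sets $\Omega_1,\dots,\Omega_s\sim Ber(p_s)$, where $(1-p_s)^s=1-p$. Then $p_s\ge p/s$. Let $\Delta_l=\mathcal P_{\Omega_l}/p_s-\mathcal I$, and for $k\le s$ put
\[
R_k:=\E\big[\Delta_k\PT\Delta_{k-1}\cdots\PT\Delta_1Z\ \big|\ \Omega\big].
\]
This function of $\Omega$ does not depend on $s$. To see this, expand the product over positions. Given $\Omega$, the memberships of different positions in the batches are independent. For nonempty $J\subset\{1,\dots,k\}$, the conditional expectation of $\prod_{l\in J}(1_{\omega\in\Omega_l}/p_s-1)$ is a centered function of $\delta_\omega$ with value $(-1)^{|J|}$ at zero. It therefore equals $(-1)^{|J|}(1-\delta_\omega/p)$, whatever $s$ is. In particular $R_1=\Delta Z$.

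Let $K=\lceil\log N\rceil$ and $2\le k\le K$. To bound $R_k$ we choose $s=k$ and $q=2K/k$. Then
\[
q\nu/p_k\le4\eta^2,\qquad\|Z\|_{(q)}\le N^{2/q}\tn Z\le e^k\tn Z .
\]
By \eqref{mom} with $\ell=K$, every fixed $X$ satisfies $(\E\|\Delta_kX\|^q)^{1/q}\le Ck\|X\|_{(q)}/\sqrt p$. Apply Jensen's inequality, then this estimate, and then Lemma \ref{contract} to each of the other $k-1$ batches. The result is
\[
(\E\|R_k\|^q)^{1/q}\le Ck\,e^k(C\eta)^{k-1}\tn Z/\sqrt p .
\]
The probability that $\|R_k\|$ exceeds $e^{3k}$ times this bound is at most $e^{-3kq}\le N^{-6}$. So with probability at least $1-KN^{-6}\ge 1-N^{-5}$, the event of Lemma \ref{bern}(a) occurs and, for a numerical constant $C_1$,
\begin{equation}\label{Rk}
\|R_k\|\le(C_1\eta)^{k-1}\tn Z/\sqrt p\qquad(2\le k\le K).
\end{equation}
We may assume that $C_1\eta\le e^{-3}$ and $K\ge3$.

Now choose $s=K$. Set $Z_0=Z$, $Z_k=-\PT\Delta_kZ_{k-1}$ and
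\[
Y'=\E\Big[\sum_{k=1}^Kp_K^{-1}\mathcal P_{\Omega_k}Z_{k-1}\ \Big|\ \Omega\Big].
\]
Then $Y'=\PO Y'$. Each $Z_k$ lies in $\mathrm T$, and the tangent parts telescope. With $Z':=(-1)^K\PT R_K$ this gives
\[
\PT Y'=Z-Z',\qquad\PN Y'=\sum_{k=1}^K(-1)^{k-1}\PN R_k .
\]
The operator $\mathcal A=p^{-1}\PT\PO\PT$ is at least $\frac12\mathcal I$ on $\mathrm T$. The matrix $Y''=p^{-1}\PO\mathcal A^{-1}Z'$ satisfies $\PT Y''=Z'$ and
\[
\|Y''\|_F^2=p^{-1}\langle Z',\mathcal A^{-1}Z'\rangle\le2N\|Z'\|_F^2\le2N^2\|R_K\|^2 .
\]
Since $N(C_1\eta)^{K-2}\le1$, the bounds \eqref{Rk} show that $Y=Y'+Y''$ has the required properties.
\end{proof}

\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, the following holds with probability at least $1-N^{-4}$. For $\tau>0$, the matrix $M$ is the unique solution of \eqref{sc} if and only if $\tau\ge\tau_*$, and
\begin{equation}\label{two}
(1-p-5\eta)_+^{1/2}\,\sigma\ \le\ \sqrt p\,\tau_*\ \le\ \sqrt{1-p}\,\rho(M)+C\sqrt\eta\,\sigma .
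\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma \ref{cert} and \eqref{tail} to $UV^*$ and to $M$. By \eqref{rhobd} and \eqref{triple}, we get $Y_0,Y_1$ supported on $\Omega$ with $\PT Y_0=UV^*$, $\PT Y_1=M$ and
\[
\|\PN Y_0\|\le C\sqrt{\nu/p}\le C\eta\le\tfrac12,\qquad
\sqrt p\,\|\PN Y_1\|\le\sqrt{1-p}\,\rho(M)+C\sqrt\eta\,\sigma .
\]
The matrix $Y_1+\tau Y_0$ meets the conditions of Lemma \ref{kkt} whenever $\tau\ge\|\PN Y_1\|/(1-\|\PN Y_0\|)$. This proves the upper bound.

If $Y$ is a certificate for $\tau$, then $Y+(\tau'-\tau)Y_0$ is one for any $\tau'>\tau$. The set of successful $\tau$ is also closed in $(0,\infty)$, because the objective is continuous in $\tau$. This proves the first assertion.

For the lower bound, let $Y=M+\tau Q$ be any certificate, so that $\|Q\|\le1$ and $QV=U$. After transposing if necessary, fix a row $a=M^*e_i$ of norm $\sigma$, and let $w=Q^*e_i$. Then
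\[
\|w\|_2\le1,\qquad\langle w,a\rangle=e_i^*U\Sigma U^*e_i\ge0 .
\]
Let $a'$ be the unobserved part of $a$, and define $\hat p$ by $\|a'\|_2^2=(1-\hat p)\sigma^2$. As $Y$ vanishes off $\Omega$, we have $\langle a+\tau w,a'\rangle=0$. Hence
\[
(1-\hat p)\sigma^2=-\tau\langle w,a'\rangle\le-\tau\langle w,a'-(1-\hat p)a\rangle\le\tau\sigma\sqrt{\hat p(1-\hat p)} .
\]
Thus $\hat p\,\tau^2\ge(1-\hat p)\sigma^2$. Lemma \ref{bern}(b), applied to the vector of ones, gives $\hat p\le p(1+5\eta)$. Therefore $p\tau^2\ge(1-p-5\eta)\sigma^2$. The failure probabilities add up to at most $2N^{-5}+2N^{-6}+N^{-7}\le N^{-4}$.
\end{proof}

\subsection{A choice of $\tau$ from the data}

The upper bound in \eqref{two} involves the unknown matrix. It can be replaced by an observable quantity with no loss in the leading constant.

\begin{corollary}\label{data}
Under Assumptions \ref{A1} and \ref{A2}, with probability at least $1-N^{-3}$,
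\begin{equation}\label{plug}
\big|p^{-1/2}\rho(\PO M)-\rho(M)\big|\le9\sqrt\eta\,\sigma,
\end{equation}
and $M$ is the unique solution of \eqref{sc} for every
\[
\tau\ge\frac{1+C\sqrt\eta}{p}\,\rho(\PO M).
\]
In particular, every $\tau\ge\frac3p\|\PO M\|_{\infty,2}$ gives exact recovery.
\end{corollary}

\begin{proof}
By Theorem \ref{main} and \eqref{rhobd}, it suffices to prove \eqref{plug}. Scale so that $\sigma=1$ and put $\epsilon=\sqrt{5\eta}$. Operations on vectors are understood coordinatewise. The number $p^{-1/2}\rho(\PO M)$ is the infimum of $\|1/y+S^\Omega y\|_\infty$ over $y>0$.

As in Lemma \ref{norm}, choose $\bar x\in(0,1/\epsilon]^N$ with $1/\bar x+S\bar x\le\rho(M)+2\epsilon$. Let $z=\rho(M)-2\epsilon$ and define
\[
x^0=0,\qquad x^{k+1}=1/\max\{z-Sx^k,\epsilon\}.
\]
This deterministic sequence is nondecreasing and stays in $[0,1/\epsilon]^N$. So there is $k_0\le N/\epsilon^2$ with $x^{k_0+1}\le x^{k_0}+\epsilon$. The vectors $\bar x,x^0,\dots,x^{k_0}$ number at most $N^2$. By Lemma \ref{bern}(b), with probability at least $1-N^{-5}$ all of them satisfy $\|(S^\Omega-S)x\|_\infty\le\epsilon$.

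Taking $y=\bar x$ gives $p^{-1/2}\rho(\PO M)\le\rho(M)+3\epsilon$. Conversely, suppose that some $y>0$ satisfies $1/y+S^\Omega y\le z-2\epsilon$. If $k\le k_0$ and $x^k\le y$, then
\[
z-Sx^k\ge z-\epsilon-S^\Omega y\ge\epsilon+1/y,
\]
so $x^{k+1}=1/(z-Sx^k)\le y$. By induction this holds at $k=k_0$. It follows that $1/x^{k_0+1}+Sx^{k_0+1}\le z+\epsilon<\rho(M)$, which contradicts \eqref{rho}. Hence $p^{-1/2}\rho(\PO M)\ge\rho(M)-4\epsilon$.
\end{proof}

These results also hold, with other constants, when $\Omega$ is uniform of size $m=pn_1n_2$ as in \cite{ZCCZ}. Indeed, outside an event of probability $2e^{-\eta^2m/3}\le2N^{-N/6}$, such a set can be placed between Bernoulli sets with parameters $(1-\eta)p$ and $\min\{1,(1+\eta)p\}$. Enlarging $\Omega$ keeps every certificate valid and does not decrease $\rho(\PO M)$.

\subsection{The exact constant}

We now show that, for sparse sampling, no choice of certificate does substantially better than ours, unless a few lines determine $\rho(M)$. For $0<\theta<1$ let
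\[
\rho_\theta(M):=\min\{\rho(X):\ X\text{ is obtained from $M$ by setting at most $\theta N$ lines to zero}\}.
\]
Limits below are taken along a sequence of instances, in which $n_1,n_2,r,\mu,M$ and $p$ may all vary.

A certificate is a reweighting of the random bipartite graph $\Omega$, and the weights may depend on the whole graph. Similar questions arise for the Lov\'asz theta function of sparse random graphs \cite{BKM}. We test all reweightings at once against a resolvent, whose entries on $\Omega$ nearly agree with those of a matrix of rank at most $2r$.

Scale so that $\sigma=1$, and put
\[
A=p^{-1/2}\widehat{\PO M},\qquad H=\sqrt p\,\widehat{\Delta M}=A-\sqrt p\,\widehat M .
\]
Then $|A_{ij}|\le\eta$ and $\E\|A\|_F^2=\|\widehat M\|_F^2\le N$. For $\zeta\in\mathbb C$ with $\operatorname{Im}\zeta=h\in(0,1]$, define
\[
G=G(\zeta)=(\zeta I-H)^{-1},\qquad g_i=G_{ii},\qquad\Xi_{ij}=\Xi_{ij}(\zeta)=\delta_{ij}G_{ij}-A_{ij}g_ig_j .
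\]
The matrix $G$ is complex symmetric, and $\|G\|\le1/h$.

\begin{lemma}\label{cavity}
If $p\le1/2$, then $\E\|\Xi\|_F^2\le C(p+\eta^2)h^{-6}N$.
\end{lemma}

\begin{proof}
Fix a position $ij$. Let $G^{(ij)}$ be the resolvent computed with $\delta_{ij}$ set to zero; it is independent of $\delta_{ij}$. With $D=A_{ij}(e_ie_j^*+e_je_i^*)$, the resolvent identity gives
\[
G^{(ij)}=G-GDG+GDGDG^{(ij)}.
\]
We have $(GDG)_{ij}=A_{ij}(g_ig_j+G_{ij}^2)$, and $\Xi_{ij}=0$ when $\delta_{ij}=0$. Thus
\[
|\Xi_{ij}|\le\delta_{ij}|G^{(ij)}_{ij}|+\eta h^{-1}|G_{ij}|+\eta h^{-3}|A_{ij}| .
\]
By independence,
\[
\E\,\delta_{ij}|G^{(ij)}_{ij}|^2=\frac p{1-p}\,\E\,(1-\delta_{ij})|G_{ij}|^2\le2p\,\E|G_{ij}|^2 .
\]
Square the previous bound, sum over $i,j$, and use $\|G\|_F^2\le N/h^2$.
\end{proof}

\begin{theorem}\label{sharp}
Under Assumptions \ref{A1} and \ref{A2}, suppose that $p\to0$ and $\eta\to0$. Then for all fixed $\epsilon>0$ and $\theta\in(0,1)$, with probability tending to one,
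\[
\rho_\theta(M)-\epsilon\sigma\ \le\ \sqrt p\,\tau_*\ \le\ \rho(M)+\epsilon\sigma .
\]
\end{theorem}

\begin{proof}
The upper bound is in Theorem \ref{main}. We prove the lower bound with $4\epsilon$ in place of $\epsilon$. Let $\sigma=1$ and $t=\rho_\theta(M)-4\epsilon\le2-4\epsilon$. We may assume $t>0$. By \eqref{tail}, $\|H\|\le3$ with probability tending to one. It suffices to show that
\[
\mathcal E:=\{\sqrt p\,\tau_*<t,\ \|H\|\le3\}
\]
has probability tending to zero.

\emph{Step 1: on $\mathcal E$, few eigenvalues of $H$ exceed $t+\epsilon$.}
On $\mathcal E$, Lemma \ref{kkt} provides $Y=\PO Y$ such that $W=\sqrt p\,(\widehat Y-\widehat M)$ has norm at most $t$. The matrix $B=W-H=\sqrt p\,\widehat Y-A$ has norm at most $5$, and $B_{ij}=0$ whenever $\delta_{ij}=0$. Therefore
\[
\tr(BG)=\sum_{i,j}B_{ij}\Xi_{ij}+p^{-1/2}\tr\big(B\operatorname{diag}(g)\,\widehat M\operatorname{diag}(g)\big).
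\]
Since $\widehat M$ has rank $2r$, we have $\|\widehat M\|_*\le\sqrt{2rN}\le N\sqrt\nu$. Hence, for every such $Y$,
\begin{equation}\label{test}
|\tr(BG(\zeta))|\le5\sqrt N\,\|\Xi(\zeta)\|_F+5\eta h^{-2}N .
\end{equation}
Fix $h\in(0,1]$ and consider the nonnegative function
\[
\varphi(y)=\int_t^4\frac{h\,du}{(u-y)^2+h^2}=-\operatorname{Im}\int_t^4\frac{du}{u+\mathrm ih-y}.
\]
As $W\preceq tI$ and $\varphi(H)\succeq0$,
\begin{equation}\label{test2}
\tr\big((H-tI)\varphi(H)\big)\le-\tr\big(B\varphi(H)\big)\le\int_t^4|\tr(BG(u+\mathrm ih))|\,du .
\end{equation}
For $y<t$ we have $\varphi(y)\le h/(t-y)$. For $t\le y\le3$ we have $\varphi(y)\ge\pi/4$, by integrating over $[y,y+h]$. Let $f$ be the fraction of eigenvalues of $H$ above $t+\epsilon$. On $\mathcal E$, the left side of \eqref{test2} is then at least $N(\epsilon f/2-h)$. By \eqref{test} and Lemma \ref{cavity}, $\limsup\E[f1_{\mathcal E}]\le2h/\epsilon$. Since $h$ is arbitrary,
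\begin{equation}\label{few}
\E[f1_{\mathcal E}]\to0 .
\end{equation}

\emph{Step 2: an equation for the diagonal of $G$.}
We show that $g$ nearly solves the quadratic vector equation of random matrix theory (see \cite{AEK}). For $v\in\mathbb C^N$ let
\[
d(\zeta,v)=\frac1N\sum_i|\zeta v_i-1-v_i(Sv)_i| .
\]
Put $z=t+2\epsilon\le2$ and $\zeta=z+\mathrm ih$, with $h\in(0,1]$ fixed. Since $A_{ij}^2=S^\Omega_{ij}$, the diagonal of $(\zeta I-H)G=I$ reads
\[
\zeta g_i-1-g_i(Sg)_i=\sum_jA_{ij}\Xi_{ij}+g_i\big((S^\Omega-S)g\big)_i-\sqrt p\,(\widehat MG)_{ii} .
\]
Consequently
\[
d(\zeta,g)\le N^{-1}\|A\|_F\|\Xi\|_F+h^{-2}\|S^\Omega-S\|+h^{-1}\sqrt p .
\]
Here $\|S^\Omega-S\|=\|\Delta X\|$, where $X=(M_\omega^2)$ has $\tn X\le\sqrt\nu$. So \eqref{mom} with $\ell=\lceil\log N\rceil$ gives $\E\|S^\Omega-S\|\le C\eta$. Together with Lemma \ref{cavity}, this yields
\begin{equation}\label{qve}
\E\,d(\zeta,g)\to0 .
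\end{equation}

\emph{Step 3: passing to a real solution.}
Let $\mathsf m_i$ be the spectral measure of $H$ at $e_i$, so that $g_i=\int(\zeta-y)^{-1}d\mathsf m_i(y)$. The numbers $f_i=\mathsf m_i((t+\epsilon,\infty))$ have average $f$. Define
\[
g_i'=\int_{y\le t+\epsilon}\frac{d\mathsf m_i(y)}{\zeta-y},\qquad
x_i=\int_{y\le t+\epsilon}\frac{d\mathsf m_i(y)}{z-y}.
\]
Then $|g_i'|\le\min\{1/h,1/\epsilon\}$ and $0\le x_i\le1/\epsilon$. Also $|g_i-g_i'|\le f_i/h$ and $|g_i'-x_i|\le h/\epsilon^2$. The row and column sums of $S$ are at most one, and $|\zeta|\le3$. Replacing first $g$ by $g'$, and then $(\zeta,g')$ by $(z,x)$, we get
\[
d(z,x)\le d(\zeta,g)+\Big(3+\frac2h\Big)\frac fh+\frac h\epsilon+\Big(3+\frac2\epsilon\Big)\frac h{\epsilon^2}.
\]
The left side does not depend on $h$. Using \eqref{few} and \eqref{qve}, and then letting $h\to0$, we obtain
\begin{equation}\label{real}
\E[d(z,x)1_{\mathcal E}]\to0 .
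\end{equation}

\emph{Step 4: conclusion.}
Call a line $i$ bad if $f_i>1/2$ or $|zx_i-1-x_i(Sx)_i|>\epsilon/10$. The fraction of bad lines is at most $2f+10d(z,x)/\epsilon$. On $\mathcal E$, every other line has $x_i\ge(1-f_i)/5\ge1/10$, and hence
\[
\frac1{x_i}+\sum_{j\text{ not bad}}\widehat M_{ij}^2x_j\le z+\epsilon .
\]
Let $X$ be $M$ with the bad lines set to zero. In \eqref{rho}, use $x_i$ on the lines that are not bad and a large value on the rest. This gives $\rho(X)\le z+\epsilon<\rho_\theta(M)$. So on $\mathcal E$ more than $\theta N$ lines are bad, and
\[
\theta\,\mathbb P(\mathcal E)\le\E\big[\big(2f+10d(z,x)/\epsilon\big)1_{\mathcal E}\big].
\]
The right side tends to zero by \eqref{few} and \eqref{real}.
\end{proof}

\begin{corollary}\label{limit}
In the setting of Theorem \ref{sharp}, we have
\[
\frac{\sqrt p\,\tau_*}{\rho(M)}\to1\quad\text{and}\quad\frac{p\,\tau_*}{\rho(\PO M)}\to1\qquad\text{in probability}
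\]
under any one of the following conditions.

(a) $\lim_{\theta\downarrow0}\liminf\rho_\theta(M)/\rho(M)=1$.

(b) The rows and the columns split into classes of size at least $cN$, with $c>0$ fixed, and $|M_{ij}|$ depends only on the classes of $i$ and $j$.

(c) The largest row norm is $(1+o(1))\|M\|_F/\sqrt{n_1}$ and the largest column norm is $(1+o(1))\|M\|_F/\sqrt{n_2}$. In this case, in probability,
\[
\tau_*=(1+o(1))\Big(\frac1{\sqrt{n_1}}+\frac1{\sqrt{n_2}}\Big)\frac{\|M\|_F}{\sqrt p}.
\]
\end{corollary}

\begin{proof}
By \eqref{plug}, the first limit implies the second. Case (a) follows from Theorem \ref{sharp}, since $\sigma\le\rho(M)$. For the other cases, let $X$ come from $M$ by setting at most $\theta N$ lines to zero.

In case (b), take $\theta<c$. At least a fraction $1-\theta/c$ of each class survives. Given $x>0$, assign to every line the smallest value of $x$ among the surviving lines of its class. Inserting this vector in \eqref{rho} shows that $\rho(\sqrt{1-\theta/c}\,M)\le\rho(X)$. So (a) holds.

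In case (c), let $\alpha$ and $\beta$ be the largest row and column norms of $M$. By passing to subsequences, we may assume that $n_1/n_2$ has a limit in $[0,\infty]$. If the limit is $0$ or $\infty$, then $\alpha+\beta=(1+o(1))\sigma$, and \eqref{rhobd} and \eqref{two} give the result.

Otherwise $N\sigma^2=O(\|M\|_F^2)$, so $\|X\|_F^2\ge(1-O(\theta))\|M\|_F^2$. Average the expressions in \eqref{rho} over the rows, and separately over the columns. Adding the two averages and applying the arithmetic--geometric mean inequality for each $x_i$ gives
\[
\rho(X)\ge\frac1{\sqrt{n_1n_2}}\sum_{\text{lines }L\text{ of }X}\|L\|_2
\ge\frac{\|X\|_F^2}{\sqrt{n_1n_2}}\Big(\frac1\alpha+\frac1\beta\Big)\ge(1-O(\theta)-o(1))(\alpha+\beta).
\]
As $\rho(X)\le\rho(M)\le\alpha+\beta$, condition (a) holds and $\rho(M)=(1+o(1))(\alpha+\beta)$.
\end{proof}

Both ends of the range allowed by Theorem \ref{main} occur. Let $p,\eta\to0$. For the $n\times n$ matrix of ones, case (c) gives $\sqrt p\,\tau_*/\sigma\to2$. Now multiply the first row by $s$, where $s\to\infty$ slowly enough to keep $\eta\to0$. The largest row norm becomes $s\sqrt n$, while the column norms are $\sqrt{s^2+n-1}$. Then \eqref{rhobd} and \eqref{two} give $\sqrt p\,\tau_*/\sigma\to1$.

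\section{Conclusion}

At the optimal order of sampling, strongly convex matrix completion is exact precisely above a critical parameter. For $p$ bounded away from one and $\eta$ small, that parameter has order $\|M\|_{\infty,2}/\sqrt p$ for every incoherent matrix. For sparse sampling and the matrices of Corollary \ref{limit}, it is asymptotic to the observable number $\rho(\PO M)/p$. There, any fixed multiple of this number above one succeeds and any fixed multiple below one fails, with probability tending to one.

When $p<1$ is fixed, or when a vanishing fraction of the lines determines $\rho(M)$, our bounds may still differ by a factor of up to $2+o(1)$. The first case resembles the Lov\'asz theta problem for dense random graphs \cite{FG,PX}, and we do not claim that our upper bound is attained there. We have not treated noisy data, or the robust principal component analysis model that is also studied in \cite{ZCCZ}.

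\end{document}
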